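# The Minimax Rate of Causal Mediation Analysis with Networked Binary Mediators: A Phase Transition at the Tree Uniqueness Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

In sparse linear models, natural direct and indirect effects can be estimated at the root-$n$ rate with ultra-high-dimensional covariates and mediators, and with no model for treatment assignment. We study a generalized linear counterpart and find a sharp threshold. Each binary mediator follows a logistic regression on $s$ covariates and at most $\Delta\ge3$ other mediators, with couplings bounded by $b$ and an unknown graph. The outcome follows a generalized linear model with a fixed number of active predictors. We assume bounded data and coefficient $\ell_1$ norms, overlap, a lower eigenvalue bound and $s\le c\sqrt{n/\log d}$, where $d=p+q$ counts covariates and mediators. If $p\ge n^5$, $n^2\le q\le p^{O(1)}$ and $\log d\le n/\log^2n$, the minimax error has order $n^{-1/2}+r$, where
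$$r=\frac{s\log d}{n}+(\Delta-1)\operatorname{artanh}(\tanh b\,\tanh r).$$
The rate is therefore $n^{-1/2}+s\log d/n$ when $(\Delta-1)\tanh b<1$, and $(s\log d/n)^{1/3}$ at equality. Beyond the threshold no estimator is uniformly consistent, although every regression coefficient remains estimable. Below it we construct asymptotically valid confidence intervals when $s\log d=o(\sqrt n)$, in polynomial time when $s$ is fixed.

## 1 Introduction

Causal mediation analysis asks how much of the effect of a treatment travels through a given set of intermediate variables. In molecular studies, both these mediators and the potential confounders can far outnumber the subjects, and treatment assignment is rarely understood well enough to be modelled.

Bo, Ghassami and Mukherjee (2024) showed that root-$n$ inference is nevertheless possible in this ultra-high-dimensional (UHD) setting. Their method allows treatment interactions and leaves the propensity score unspecified. It requires sparse linear regressions, and they leave generalized linear models as an open direction.

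Linearity does essential work there. Averaging a sparse linear outcome model over a row-sparse linear mediator model gives another sparse linear function of the covariates, so balancing the covariates controls the bias. This fails for binary mediators that depend on one another, such as the on/off states of genes in a regulatory network. Even when each has a sparse logistic regression, averaging over the network produces a nonlinear function of possibly every covariate. Is it still enough that all the regressions in the model are sparse?

**Contribution.** We answer this question by determining the minimax rate. For $h>0$, let $r_b(h)$ be the unique positive solution of
$$r=h+(\Delta-1)\psi_b(r),\qquad \psi_J(y)=\operatorname{artanh}(\tanh J\,\tanh y).\tag{1}$$
Up to constants, $r_b(h)$ is the magnetization of the Ising model on the infinite $\Delta$-regular tree, with coupling $b$ and external field $h\le1$. Under the conditions listed in the abstract, Theorem 1 shows that the mediation functional and both natural effects have minimax error of order
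$$n^{-1/2}+r_b(s\log d/n).$$
Define $b_c$ by $(\Delta-1)\tanh b_c=1$. There are three regimes.

| Coupling bound | Minimax error |
|---|---|
| $b<b_c$ | $n^{-1/2}+s\log d/n$ |
| $b=b_c$ | $(s\log d/n)^{1/3}$ |
| $b>b_c$ | $1$ |

The bounds are uniform over compact ranges of $b>0$, so they also describe the passage between regimes. Informally, confounders too weak to detect displace the log-odds of each mediator by about $s\log d/n$. The network amplifies this displacement in the way that a magnet amplifies an applied field.

The upper bound rests on the fact that the Rademacher complexity of the nested regression is controlled by the recursion (1), on every bounded-degree graph and at every coupling strength. The lower bound hides confounders behind a network with the largest possible response. For fixed $b<b_c$ and $k$ active outcome predictors, we also obtain confidence intervals when $k^2s\log d=o(\sqrt n)$ (Theorem 2). A polynomial-time version exists for fixed $s$ and $k$ (Theorem 3).

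Section 2 sets up the problem and Section 3 describes the estimator. Section 4 analyzes its bias, Section 5 states the theorems, and Section 6 concludes. Proofs are in the appendices.

### 1.1 Related Work

The closest work is Bo, Ghassami and Mukherjee (2024), whose design of two balancing steps we follow. Other results for high-dimensional linear mediation include Lin et al. (2023) and Lahiry, Mukherjee and Sur (2026). Zhao et al. (2026) and Bo, Mukherjee and Ghassami (2026) treat nonlinear models through the influence function of Tchetgen Tchetgen and Shpitser (2012). That route uses estimates of the propensity score and of a mediator density ratio, whereas our model restricts the propensity score only through overlap.

Our weights come from approximate residual balancing (Athey, Imbens and Wager, 2018) and its extension to function classes (Hirshberg and Wager, 2021). The term $s\log d/n$ is the obstruction that Cai and Guo (2017) found for one sparse regression, and we use their idea of matching hidden supports in the design and the coefficients. Robins and Ritov (1997) showed that uniform consistency can fail when both the propensity score and the regression are unrestricted. Here it fails although the mediator and outcome models are sparse and parametric.

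The mediator model is the auto-logistic model of Besag (1974) with covariates; see also Cheng et al. (2014). The graph and parameters of a bounded-degree Ising model can be learned at every fixed coupling strength (Bresler, 2015; Vuffray et al., 2016). Bresler and Karzand (2020) study the estimation of low-order marginals on trees.

The tree uniqueness threshold is known as a boundary for computation (Weitz, 2006; Sly and Sun, 2014), and Chen et al. (2025) analyze sampling at the threshold itself. Bhattacharya and Sen (2025) find computational barriers for causal effects in related models of interference between subjects. In the present problem the subjects are independent and the barrier is statistical. We know of no earlier determination of its minimax rate.

Our proofs use Weitz's self-avoiding walk recursion, the layer-by-layer Rademacher argument for neural networks (Bartlett and Mendelson, 2002), and a correlation inequality of Ding, Song and Sun (2023).

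## 2 Notations and Problem Setting

For a matrix, $\|\cdot\|_{1,\infty}$ is the largest $\ell_1$ norm of a row. We write
$$d=p+q,\qquad L=\log(d\vee n),\qquad \lambda=\sqrt{L/n},\qquad \zeta=\tanh b,\qquad \delta=1-(\Delta-1)\zeta .$$
In the UHD setting $L=\log d$. Fix an integer $\Delta\ge3$, numbers $0<b_-<b_c<b_+$ and $C_0\ge1$, and a twice continuously differentiable function $g$ with $g'>0$. The identity and the logistic function are examples. Throughout, $b\in[b_-,b_+]$. Unless stated otherwise, positive constants $c,C$ depend only on $(\Delta,b_\pm,C_0,g)$.

We observe $n$ independent copies of $(X,A,M,Y)$. The covariate vector $X\in[-1,1]^p$ has first coordinate 1, the treatment $A$ is binary, and $M\in\{-1,1\}^q$. Put $W=(X,M)$. In arm $a$, the mediators have law $p_{\vartheta_a}(\cdot\mid X)$, and
$$p_\vartheta(m\mid x)\propto\exp\big(m^\top Bx+\tfrac12m^\top Jm\big),\qquad \mathbb E[Y\mid W,A=a]=g(\phi_a^\top W).\tag{2}$$
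Here $\vartheta=(B,J)$ is a $q\times d$ matrix. If $u$ is the $j$th row of $\vartheta_a$ and $W_{-j}$ omits $M_j$, then
$$\mathbb E[M_j\mid W_{-j},A=a]=\tanh(u^\top W).$$
So each mediator follows a logistic regression. All coefficients may differ between arms.

For $s,k\ge1$, define two parameter sets.

- $\Theta$ consists of the pairs $(B,J)$ such that $J$ is symmetric, has zero diagonal, has entries in $[-b,b]$ and has at most $\Delta$ nonzero entries per row. Each row of $B$ has at most $s$ nonzero entries besides the intercept, and $\|B\|_{1,\infty}\le C_0$.
- $\Phi=\{\phi:\|\phi\|_0\le k,\ \|\phi\|_1\le C_0\}$.

For a function $f$ of $w=(x,m)$, the nested regression is $\mu_{f,\vartheta}(x)=\sum_mf(x,m)p_\vartheta(m\mid x)$. With $f_a(w)=g(\phi_a^\top w)$, set
$$\theta_{aa'}=\mathbb E\,\mu_{f_a,\vartheta_{a'}}(X),\qquad \theta_{\rm NDE}=\theta_{10}-\theta_{00},\qquad\theta_{\rm NIE}=\theta_{11}-\theta_{10}.$$
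Under consistency, positivity and sequential exchangeability, $\theta_{aa'}=\mathbb E[Y^{(a,M^{(a')})}]$ (Imai, Keele and Yamamoto, 2010). Then $\theta_{10}$ is the mediation functional, and the two contrasts are the natural direct and indirect effects. Our theorems concern the observed-data functionals, and use the causal assumptions only for interpretation.

## 3 Debiased Estimator for the Mediation Functional

A plug-in estimator passes the errors of $q$ regressions through the network. To correct it, we choose control weights that balance every nested regression compatible with a pilot fit. A second set of weights corrects the outcome regression.

**Algorithm 1: estimation of $\theta_{10}$.** The inputs are $\Theta,\Phi,C_0$ and two large constants $K_1,K_2$.

**Step 0.** Split the data into folds $\mathcal D_1,\dots,\mathcal D_4$ of size $N=\lfloor n/4\rfloor$. Let $\mathbb P_t$ denote the average over $\mathcal D_t$.

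**Step 1.** Let $\hat\phi$ minimize $\|\mathbb P_1[AW\{Y-g(\phi^\top W)\}]\|_\infty$ over $\Phi$. For each $j$, minimize
$$\|\mathbb P_1[(1-A)W_{-j}\{M_j-\tanh(u^\top W)\}]\|_\infty$$
over the possible $j$th rows $u$ of members of $\Theta$. Each coupling is estimated twice; keep the estimate with smaller absolute value. This gives $\hat\vartheta=(\hat B,\hat J)\in\Theta$. Define
$$\hat f(w)=g(\hat\phi^\top w),\qquad \dot f(w)=g'(\hat\phi^\top w)\,w,\qquad \hat\mu=\mu_{\hat f,\hat\vartheta},$$
$$\epsilon=K_1s\lambda,\qquad \hat\Theta=\{\vartheta\in\Theta:\|\vartheta-\hat\vartheta\|_{1,\infty}\le\epsilon\}.$$

**Step 2.** On $\mathcal D_2$, let $\hat\tau$ minimize
$$I(\tau)=\sup_{\vartheta\in\hat\Theta}\big|\mathbb P_2[(1-\tau)(\mu_{\hat f,\vartheta}-\hat\mu)]\big|\quad\text{subject to }0\le\tau_i\le C_0(1-A_i).$$

**Step 3.** On $\mathcal D_3$, let $\hat\omega$ minimize
$$\|\mathbb P_3[\omega\dot f-\mu_{\dot f,\hat\vartheta}]\|_\infty\quad\text{subject to }0\le\omega_i\le A_i/\lambda,\quad\mathbb P_3[\omega^2]\le K_2 .$$

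**Return**
$$\hat\theta_{10}=\mathbb P_4[\hat\mu]+\mathbb P_2[\hat\tau(\hat f-\hat\mu)]+\mathbb P_3[\hat\omega(Y-\hat f)],$$
$$\widehat{\rm se}^{\,2}=\frac1N\Big\{\mathbb P_4[(\hat\mu-\mathbb P_4\hat\mu)^2]+\mathbb P_2[\hat\tau^2(\hat f-\hat\mu)^2]+\mathbb P_3[\hat\omega^2(Y-\hat f)^2]\Big\}.$$

Step 1 uses the score criterion of Candès and Tao (2007) and the symmetrization rule of Cai, Liu and Luo (2011). Ties are broken measurably, using only the inputs of the step concerned.

**Estimation of NDE and NIE.** To estimate $\theta_{aa}$, replace both $A$ and $1-A$ by $\mathbf 1\{A=a\}$. For a natural effect, estimate its two terms on disjoint halves of the sample. Subtract the estimates and add the squared standard errors.

## 4 Bias Analysis and Connection to the Regular Tree

### 4.1 Bias Analysis

Let $\mathbb E^*$ denote expectation when $X$ has its population law and $M\mid X\sim p_{\vartheta_0}$. Write $\mu=\mu_{\hat f,\vartheta_0}$. Expectations of fitted functions hold the fit fixed.

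**Proposition 1.** *We have $\hat\theta_{10}-\theta_{10}=V_n+D_1+D_2+D_3$, where*
$$V_n=(\mathbb P_4-\mathbb E)\hat\mu+\mathbb P_2[\hat\tau(\hat f-\mu)]+\mathbb P_3[\hat\omega(Y-f_1)],$$
$$D_1=\mathbb P_2[(1-\hat\tau)(\hat\mu-\mu)],\qquad D_2=(\mathbb E-\mathbb P_2)(\hat\mu-\mu),$$
$$D_3=\mathbb P_3[\hat\omega(f_1-\hat f)]-\mathbb E^*(f_1-\hat f).$$

The main term is $D_1$. It is at most $I(\hat\tau)$ in absolute value when $\vartheta_0\in\hat\Theta$. Comparison with the true inverse propensity weights bounds $I(\hat\tau)$ by a Rademacher complexity.

### 4.2 Connection to the Regular Tree

For a bounded set $T\subset\mathbb R^N$ and independent random signs $\sigma_i$, put
$$\mathcal R(T)=\mathbb E\sup_{t\in T}\frac1N\sum_i\sigma_it_i,\qquad \lambda_N=\min\{1,\sqrt{L/N}\}.$$

**Proposition 2.** *There are constants $\epsilon_0,C$ with the following property. Take any $\hat\vartheta\in\Theta$ and $0<\epsilon\le\epsilon_0$, and define $\hat\Theta$ as in Step 1. Let $|f|\le1$ depend on at most $k$ mediators, and put $\Gamma=Ck\exp\{Ck\,r_b(\epsilon)\}$. For every $N\le n$ and all covariate values $x_1,\dots,x_N$,*
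$$\mathcal R\big\{(\mu_{f,\vartheta}(x_i))_{i\le N}:\vartheta\in\hat\Theta\big\}\le\Gamma\,r_b(\epsilon\lambda_N),\qquad \sup_{\vartheta\in\hat\Theta}\|\mu_{f,\vartheta}-\mu_{f,\hat\vartheta}\|_\infty\le\Gamma\,r_b(\epsilon).$$

The second bound controls the plug-in error. The first shows that balancing reduces the argument of $r_b$ from order $s\lambda$ to order $s\lambda^2$. Neither requires weak edges to be detected.

**Lemma 1.** *The function $r_b$ is well defined and increasing. It satisfies $r_b(h)\ge h$ and $r_b(th)\le t\,r_b(h)$ for $t\ge1$. For $h\le1$ and $r=r_b(h)$,*
$$\delta r+cr^3\le h\le\delta r+Cr^3.\tag{3}$$
*Hence $r\asymp\min\{h/\delta,h^{1/3}\}$ if $\delta\ge0$, and $r\asymp h^{1/3}+|\delta|^{1/2}$ if $\delta\le0$.*

## 5 Theoretical Analysis

### 5.1 Assumptions

**Assumption 1 (Outcome, overlap and design).** For $a\in\{0,1\}$:

1. $|Y|\le C_0$ and $\operatorname{Var}(Y\mid W,A)\ge1/C_0$.
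2. $\mathbb P(A=a\mid X)\ge1/C_0$ and $\mathbb E\sum_mp_{\vartheta_0}(m\mid X)^2/p_{\vartheta_1}(m\mid X)\le C_0$.
3. $\mathbb E[(v^\top W)^2\mid A=a]\ge\|v\|_2^2/C_0$ whenever $v$ has at most $2(k+\Delta)$ nonzero mediator coordinates.

**Assumption 2 (Parameters and sparsity).** Model (2) holds with $\vartheta_0,\vartheta_1\in\Theta$ and $\phi_0,\phi_1\in\Phi$.

Let $\mathcal P$ be the set of laws satisfying both assumptions. Assumption 1(2) imposes overlap for the treatment and for the whole mediator vector, so the impossibility result below is not a failure of positivity. The regressions themselves are estimable for every $b$, as the next lemma shows.

**Lemma 2.** *If $(s+k)\lambda\le c$ and $K_1$ is large enough, then for every law in $\mathcal P$, with probability at least $1-1/n$, we have $\vartheta_0\in\hat\Theta$ and $\|\hat\phi-\phi_1\|_1\le Ck\lambda$.*

### 5.2 Minimax Rate and Asymptotic Normality

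Below, $\theta$ is any one of $\theta_{10},\theta_{\rm NDE},\theta_{\rm NIE}$, and $\hat\theta$ is its estimator from Section 3.

**Theorem 1 (Minimax rate).** *Fix $k$, and let $C_0$ be sufficiently large given $(\Delta,b_\pm,g,k)$. There are constants $c,C,n_0$, which may also depend on $k$, such that the following hold for $n\ge n_0$, $b\in[b_-,b_+]$ and $1\le s\le c\sqrt{n/L}$.*

*(a) For all $p$ and $q$,*
$$\sup_{\mathcal P}\mathbb E|\hat\theta-\theta|\le C\{n^{-1/2}+r_b(sL/n)\}.$$

*(b) If $p\ge n^5$, $n^2\le q\le p^{C_0}$ and $L\le n/\log^2n$, then every estimator $\tilde\theta$ satisfies*
$$\sup_{\mathcal P}\mathbb E|\tilde\theta-\theta|\ge c\{n^{-1/2}+r_b(sL/n)\}.$$

Lemma 1 turns this into the following statement.

**Corollary 1.** *Under the conditions of Theorem 1(b), the minimax error for fixed $b$ is given by the table in Section 1. If $b$ varies with $n$, then:*

- *uniform consistency is possible if and only if $\limsup b\le b_c$;*
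- *the root-$n$ rate is attainable if and only if $\delta>0$ eventually and $sL=O(\delta\sqrt n)$.*

Below the threshold, $k$ may grow and inference is available.

**Theorem 2 (Asymptotic normality).** *Fix $b<b_c$ and suppose $k^2sL=o(\sqrt n)$. Then $(\hat\theta-\theta)/\widehat{\rm se}\to\mathcal N(0,1)$ in distribution, uniformly over $\mathcal P$.*

No lower bound on a nonzero coefficient is needed, and the mediators may have no effect on the outcome.

**Theorem 3 (Computation).** *Fix $b<b_c$, $s$ and $k$, and suppose $L=o(\sqrt n)$. The conclusion of Theorem 2 holds for a modification of Algorithm 1 whose cost is polynomial in $(n,p,q)$. Cost counts arithmetic operations and evaluations of $g$, $g'$ and elementary functions.*

**Remark 1.** Bo, Ghassami and Mukherjee (2024) bound the largest eigenvalues of $\operatorname{Var}(X\mid A)$ and $\operatorname{Var}(M\mid X,A)$. The class $\mathcal P$ bounds neither, and Theorem 1(b) is not claimed under those extra restrictions. We constrain dependence among mediators through their local regressions. In the least favorable laws, the largest eigenvalue of $\operatorname{Var}(X\mid A)$ is $O(1/r_b(sL/n))$, which is bounded for fixed $b>b_c$.

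**Remark 2.** The transition requires an unknown propensity score. If $\tau^*=(1-A)/\mathbb P(A=0\mid X)$ is known, use $\mathbb P_2[\tau^*\dot f]$ as the balancing target in Step 3 and return $\mathbb P_2[\tau^*\hat f]+\mathbb P_3[\hat\omega(Y-\hat f)]$. That target has sup-norm error $O_p(\lambda)$. The argument of Appendix B.2 then gives error $O_p(n^{-1/2}+k^2L/n)$ for every $b$, provided $k\lambda\le c$.

## 6 Conclusion

For networked binary mediators, sparse regressions and overlap do not by themselves make natural effects estimable. In the model studied here, a single fixed-point equation determines the best possible accuracy, and the tree uniqueness threshold separates root-$n$ inference from inconsistency.

The results are theoretical. The estimators take the class parameters as inputs, and we do not claim that their asymptotic variance is optimal. We also do not know whether the critical rate can be attained in polynomial time.

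## A Proof of Results from Section 4

We use the identities
$$\psi_J(y)=\frac12\log\frac{\cosh(y+J)}{\cosh(y-J)},\qquad \psi_J'(y)=\frac12\int_{-J}^J\operatorname{sech}^2(y+t)\,dt=\frac{\tanh J\,(1-\tanh^2y)}{1-\tanh^2J\tanh^2y}.$$
They give $|\psi_J|\le|J|$, $|\psi_J'|\le\tanh|J|$ and $|\partial_J\psi_J|\le1$. For $J>0$, the derivative $\psi_J'$ is even, positive and decreasing on $[0,\infty)$.

### A.1 Proof of Proposition 1

We have $\theta_{10}=\mathbb E^*f_1$ and $\mathbb E\mu=\mathbb E^*\hat f$. Therefore
$$\hat\theta_{10}-\theta_{10}-V_n=\mathbb E\hat\mu-\mathbb P_2[\hat\tau(\hat\mu-\mu)]+\mathbb P_3[\hat\omega(f_1-\hat f)]-\mathbb E^*f_1,$$
while $D_1+D_2=\mathbb E\hat\mu-\mathbb P_2[\hat\tau(\hat\mu-\mu)]-\mathbb E^*\hat f$. The difference is $D_3$. ∎

### A.2 Proof of Lemma 1

The function $G(r)=r-(\Delta-1)\psi_b(r)$ is convex on $[0,\infty)$, vanishes at zero and tends to infinity. So $G(r)=h$ has exactly one positive solution, which increases with $h$. The inequalities $G(r)\le r$ and $G(tr)\ge tG(r)$ give the next two claims.

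If $h\le1$, then $r\le1+\Delta b_+$. On this range,
$$\zeta-\psi_b'(y)=\frac{\zeta(1-\zeta^2)\tanh^2y}{1-\zeta^2\tanh^2y}\asymp y^2.$$
Integrating gives (3). Thus $h\asymp\delta r+r^3$ if $\delta\ge0$, and $r^3\asymp h+|\delta|r$ if $\delta\le0$. The stated orders follow. ∎

### A.3 Proof of Proposition 2

The functional $\mathcal R$ is nonnegative, monotone, invariant under translation and negation, and additive over Minkowski sums. For $N=1$ it equals half the diameter. We use two standard facts (Shalev-Shwartz and Ben-David, 2014, Lemmas 26.9 and 26.11).

- *Contraction.* Applying a $\kappa$-Lipschitz function to each coordinate multiplies $\mathcal R$ by at most $\kappa$. The function may depend on the coordinate.
- *Linear classes.* For $w_1,\dots,w_N\in[-1,1]^d$, we have $\mathcal R\{(u^\top w_i)_i:\|u\|_1\le t\}\le2t\lambda_N$.

Ordinary contraction replaces $\psi_b$ by its slope at zero, which is too crude at and above the threshold. The next lemma keeps the curvature and also allows an uncertain coupling.

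**Lemma 3.** *Let $0<\beta\le b_+$, and let $\mathcal I\subset[-\beta,\beta]$ be a closed interval of length at most $\ell$, where $\ell>0$. For $N\le n$ and bounded $T\subset\mathbb R^N$,*
$$\mathcal R\Big(\bigcup_{J\in\mathcal I}\psi_J(T)\Big)\le\psi_\beta(\mathcal R(T))+C\ell\lambda_N.$$

*Proof.* First let $\varphi$ be any smooth function with $\varphi(0)=0$ and $|\varphi'|\le\psi_\beta'$. Put $r=\mathcal R(T)$ and $\kappa=\psi_\beta'(r)$. Write $\varphi=\varphi_1+\varphi_2$, where $\varphi_1(0)=0$ and $\varphi_1'$ is $\varphi'$ clipped to $[-\kappa,\kappa]$. Then $|\varphi_2'|\le(\psi_\beta'-\kappa)_+$, which vanishes outside $[-r,r]$. So $|\varphi_2|\le\psi_\beta(r)-\kappa r$. Contraction applied to $\varphi_1$ gives
$$\mathcal R(\varphi(T))\le\kappa r+\{\psi_\beta(r)-\kappa r\}=\psi_\beta(r).\tag{4}$$

Since $\psi_{-J}=-\psi_J$, we may assume that the right endpoint $J_0$ of $\mathcal I$ is nonnegative. Put $\gamma=\min\{1,e^{4\beta}\ell/\beta\}$, and define $\varphi_J$ by
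$$\psi_J=(1-\gamma)\psi_{J_0}+\gamma\varphi_J .$$
We claim that $|\varphi_J'|\le\psi_\beta'$ for $J\in\mathcal I$. This is clear if $\gamma=1$. Otherwise, note that the values of $\operatorname{sech}^2$ on an interval of length $2\beta$ differ by a factor of at most $e^{4\beta}$. The integral formula gives $0\le\psi_{J_0}'-\psi_J'\le\gamma\psi_\beta'$. Together with $0\le\psi_{J_0}'\le\psi_\beta'$, this proves the claim. In particular $|\varphi_J|\le\beta$.

Let $Z_J=\sup_{t\in T}N^{-1}\sum_i\sigma_i\varphi_J(t_i)$. By (4), $\mathbb EZ_J\le\psi_\beta(r)$. By bounded differences, $Z_J$ is sub-Gaussian with variance proxy $\beta^2/N$. It is also $1/\gamma$-Lipschitz in $J$. A grid of $N$ points in $\mathcal I$ therefore gives
$$\mathbb E\sup_{J\in\mathcal I}Z_J\le\psi_\beta(r)+\beta\sqrt{2\log N/N}+\ell/(\gamma N).$$
The required complexity is at most $(1-\gamma)\psi_\beta(r)+\gamma\,\mathbb E\sup_JZ_J$. Since $\gamma\beta\le e^{4b_+}\ell$, the lemma follows. ∎

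**Step 1: the recursion.** We write Weitz's recursion in a form whose indexing does not depend on the graph. A *state* $\Lambda$ consists of a set $V\subset\{1,\dots,q\}$ and, for each $j\in V$ and $u\notin V$, a symbol $e_{ju}\in\{-1,0,1,m_u\}$. Given $\vartheta$ and a point $w=(x,m)$, it defines an Ising model on $V$ with couplings $J$ and fields
$$\eta_j=(Bx)_j+\sum_{u\notin V}J_{ju}e_{ju}.$$
Let $R_v^\Lambda(\vartheta,w)$ be half the log-odds of spin $v\in V$ in this model.

For $u\in V\setminus\{v\}$, form $\Lambda(v,u)$ by removing $v$ from $V$ and setting $e_{jv}=1,0,-1$ for $j<u$, $j=u$, $j>u$ respectively. Then
$$R_v^\Lambda=\eta_v+\sum_{u\in V\setminus\{v\}}\psi_{J_{vu}}\big(R_u^{\Lambda(v,u)}\big).\tag{5}$$
To see this, note that $\exp\{2(R_v^\Lambda-\eta_v)\}$ is the ratio of the partition functions on $V\setminus\{v\}$ with fields $\eta_j+J_{jv}$ and $\eta_j-J_{jv}$. Change the minus signs to plus signs in increasing order of $j$. The change at $u$ multiplies the partition function by $\cosh(R+J_{vu})/\cosh(R-J_{vu})$, where $R=R_u^{\Lambda(v,u)}$.

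For fixed $\Lambda$, the field $\eta_v$ is linear in $w$, because $x_1=1$. Its coefficient vector is the image of row $v$ of $\vartheta$ under a linear map that does not increase the $\ell_1$ norm. In Steps 2 and 3, all functions are evaluated at arbitrary fixed points $w_1,\dots,w_N$.

**Step 2: a global bound.** Let $T_t$ contain zero and all vectors $(R_v^\Lambda(\vartheta,w_i))_i$ such that $\vartheta\in\Theta$, $|V|\le t$, and $v$ has at most $\Delta-1$ neighbors in $V$ in the graph of $J$. If $J_{vu}\ne0$, then $u$ has at most $\Delta-1$ neighbors in $V\setminus\{v\}$.

By (5), $T_t$ lies in the Minkowski sum of a linear class of radius $C_0+\Delta b$ and $\Delta-1$ copies of $\bigcup_{|J|\le b}\psi_J(T_{t-1})$. Lemma 3 gives
$$\mathcal R(T_t)\le C_1\lambda_N+(\Delta-1)\psi_b(\mathcal R(T_{t-1})).$$
Starting from $T_0=\{0\}$, induction yields $\mathcal R(T_q)\le r_b(C_1\lambda_N)$.

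**Step 3: a local bound.** Call a pair $\{v,u\}$ *firm* if $|\hat J_{vu}|>\epsilon$. A firm pair is an edge for every $\vartheta\in\hat\Theta$, and its coupling ranges over an interval of length at most $2\epsilon$. Every other coupling has absolute value at most $2\epsilon$.

Let $T(\Lambda,v)=\{(R_v^\Lambda(\vartheta,w_i))_i:\vartheta\in\hat\Theta\}$. Suppose $v$ has $n_{\rm in}$ firm neighbors in $V$ and $n_{\rm out}$ outside $V$. For each $\vartheta\in\hat\Theta$, the sum in (5) has at most $\Delta-n_{\rm in}-n_{\rm out}$ nonzero terms that are not firm. Each of these lies in $\bigcup_{|J|\le2\epsilon}\psi_J(T_q)$. Apply Lemma 3 with $\beta=b$ to the firm terms and with $\beta=2\epsilon$ to the others. Using $\psi_{2\epsilon}(y)\le2\epsilon y$, we get
$$\mathcal R(T(\Lambda,v))\le C_2\epsilon\lambda_N+\sum_{u\in V\text{ firm}}\psi_b\big(\mathcal R(T(\Lambda(v,u),u))\big)+(\Delta-n_{\rm in}-n_{\rm out})\,2\epsilon\,r_b(C_1\lambda_N).\tag{6}$$

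Choose $c_1$ so that $\psi_b(y)\ge c_1y$ on $[0,r_b(C_1)]$ for all $b\in[b_-,b_+]$. Set
$$K=\max\{C_2,2C_1/c_1\},\qquad\epsilon_0=\min\{C_1/K,b_+/2\},\qquad r_*=r_b(K\epsilon\lambda_N).$$
Lemma 1 gives $2\epsilon\,r_b(C_1\lambda_N)\le(2C_1/K)r_*\le\psi_b(r_*)$.

We show by induction on $|V|$ that $\mathcal R(T(\Lambda,v))\le r_*$ whenever $n_{\rm out}\ge1$. Each $u$ in the sum in (6) has the firm neighbor $v$ outside its new vertex set, so the induction hypothesis applies to it. The right side of (6) is then at most $K\epsilon\lambda_N+(\Delta-1)\psi_b(r_*)=r_*$. When $n_{\rm out}=0$, there is one more term of size $\psi_b(r_*)\le r_*$. In all cases,
$$\mathcal R(T(\Lambda,v))\le C\,r_b(\epsilon\lambda_N).\tag{7}$$

**Step 4: nested regressions.** Let $S$ index the mediators on which $f$ depends. For $v\in S$, let $\Lambda_v$ remove the vertices $u\in S$ with $u<v$, with symbols $e_{ju}=m_u$. By the chain rule,
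$$\ell_\vartheta(w):=\log p_\vartheta(m_S\mid x)=\sum_{v\in S}\big\{m_vR_v^{\Lambda_v}-\log(2\cosh R_v^{\Lambda_v})\big\}.$$
Each summand is 2-Lipschitz in $R_v^{\Lambda_v}$. By (7), the class $\{\ell_\vartheta-\ell_{\hat\vartheta}:\vartheta\in\hat\Theta\}$ has complexity at most $Ck\,r_b(\epsilon\lambda_N)$. Taking $N=1$ shows that its members are bounded by $Ck\,r_b(\epsilon)$.

Draw $\tilde M_i\sim p_{\hat\vartheta}(\cdot\mid x_i)$ and put $w_i=(x_i,\tilde M_i)$. Then
$$\mu_{f,\vartheta}(x_i)=\mathbb E\big[f(w_i)\exp\{\ell_\vartheta(w_i)-\ell_{\hat\vartheta}(w_i)\}\big].$$
Move this expectation outside the supremum in $\mathcal R$ by Jensen's inequality. Then apply contraction with Lipschitz constant $\exp\{Ck\,r_b(\epsilon)\}$. This proves the first bound. The second is its case $N=1$, after enlarging $C$. ∎

## B Proof of Results from Section 5

### B.1 Proof of Lemma 2

By Hoeffding's inequality and a union bound over $O(d^2)$ averages, two statements hold with probability at least $1-1/n$. Every score in Step 1 has sup-norm at most $C\lambda$ at the true parameter. Every entry of $\mathbb P_1[\mathbf 1\{A=a\}WW^\top]$ is within $C\lambda$ of its mean.

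Consider one regression, in arm $a$, and let $v$ be its estimation error before symmetrization. It has at most $t$ nonzero entries, where $t=2k$ for the outcome and $t=2(s+1+\Delta)$ for a mediator. The fitted score also has sup-norm at most $C\lambda$. The derivative of the link is bounded below on the relevant compact interval. Taking the inner product of $v$ with the difference of the two scores gives
$$C\lambda\|v\|_1\ge\mathbb P_1[\mathbf 1\{A=a\}(v^\top W)^2]\ge c\|v\|_2^2-C\lambda\|v\|_1^2\ge(c/t-C\lambda)\|v\|_1^2 .$$
Thus $\|v\|_1\le Ct\lambda$ when $t\lambda$ is small. After symmetrization, each row of $\hat J-J_0$ has at most $2\Delta$ nonzero entries, each at most $Cs\lambda$ in absolute value. ∎

### B.2 Proof of Theorem 1(a)

We treat $\theta_{10}$ and track the dependence on $k$. The proof for $\theta_{aa}$ is the same, with mediator density ratio equal to one. Condition on $\mathcal D_1$ and work on the event of Lemma 2. Enlarge the constant in $\Gamma$ so that Proposition 2 covers $\hat f$ and each coordinate of $\dot f$. These are bounded and involve at most $k+1$ mediators.

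*The term $D_1$.* The weights $\tau^*=(1-A)/\mathbb P(A=0\mid X)$ are feasible in Step 2. They satisfy $\mathbb E[1-\tau^*\mid X]=0$ and $|1-\tau^*|\le C_0$. The class in $I$ contains zero, so $I$ is at most the sum of two one-sided suprema. Symmetrization, contraction and Proposition 2 give
$$\mathbb E|D_1|\le\mathbb EI(\hat\tau)\le\mathbb EI(\tau^*)\le C\Gamma r_b(\epsilon\lambda).$$

*The term $D_2$.* This is a centered average, so $\mathbb E|D_2|\le C\Gamma r_b(\epsilon)/\sqrt n$.

*The term $D_3$.* Put
$$\omega^\circ=\frac{A}{\mathbb P(A=1\mid X)}\,\frac{p_{\vartheta_0}(M\mid X)}{p_{\vartheta_1}(M\mid X)},\qquad\omega^*=\min\{\omega^\circ,1/\lambda\}.$$
Then $\mathbb E[\omega^\circ\dot f]=\mathbb E^*\dot f$, $\mathbb E(\omega^\circ)^2\le C_0^2$ and $\mathbb E|\omega^\circ-\omega^*|\le C_0^2\lambda$. Bernstein's inequality and Proposition 2 show that, for large $K_2$ and with probability $1-O(1/n)$,
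$$\mathbb P_3[(\omega^*)^2]\le K_2,\qquad\|\mathbb P_3[\omega^*\dot f]-\mathbb E^*\dot f\|_\infty\le C\lambda,\qquad\|\mathbb P_3\mu_{\dot f,\hat\vartheta}-\mathbb E^*\dot f\|_\infty\le C\lambda+\Gamma r_b(\epsilon).$$
On this event $\omega^*$ is feasible in Step 3, and hence
$$\|\mathbb P_3[\hat\omega\dot f]-\mathbb E^*\dot f\|_\infty\le C\{\lambda+\Gamma r_b(\epsilon)\}.\tag{8}$$
Taylor's theorem gives $|f_1-\hat f-(\phi_1-\hat\phi)^\top\dot f|\le Ck^2\lambda^2$. Since $\mathbb P_3\hat\omega\le\sqrt{K_2}$,
$$|D_3|\le Ck\lambda\{\lambda+\Gamma r_b(\epsilon)\}+Ck^2\lambda^2 .$$

Lemma 1 gives $\lambda r_b(\epsilon)\le r_b(\epsilon\lambda)\le Cr_b(s\lambda^2)$ and $\lambda^2\le r_b(s\lambda^2)$. So there is an event $\mathcal E$ of probability $1-O(1/n)$ such that
$$\mathbb E\big[|D_1+D_2+D_3|\mathbf 1_{\mathcal E}\big]\le Ck\Gamma\,r_b(sL/n).\tag{9}$$

*The term $V_n$.* Let $\mathcal F$ be generated by $\mathcal D_1$, the pairs $(X_i,A_i)$ in $\mathcal D_2$ and the pairs $(W_i,A_i)$ in $\mathcal D_3$. Given $\mathcal F$, the weights are fixed and $\sqrt NV_n$ is a sum of independent centered terms. Its conditional variance is
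$$\sigma_n^2=\operatorname{Var}\hat\mu(X)+\mathbb P_2[\hat\tau^2\operatorname{Var}(\hat f\mid X,A=0)]+\mathbb P_3[\hat\omega^2\operatorname{Var}(Y\mid W,A=1)]\le C.$$
Thus $\mathbb E|V_n|\le Cn^{-1/2}$. The estimator is bounded, so $\mathcal E^c$ contributes $O(1/n)$. For fixed $k$, the factor $\Gamma$ is bounded, and the result follows. ∎

### B.3 Proof of Theorem 1(b)

For an Ising model with field vector $\eta$, write $\mathbb E_\eta$ for expectation and $M_+=\sum_jM_j$. When the couplings are nonnegative, every $\eta$ satisfies
$$0\le\operatorname{Cov}_\eta(M_u,M_v)\le\mathbb E_0[M_uM_v].\tag{10}$$
The left side is the FKG inequality. The right side is Corollary 1.3 of Ding, Song and Sun (2023). The following lemma is proved in Appendix C.

**Lemma 4.** *Let $0<h\le c$ and $r=r_b(h)$. There is an Ising model on $Q\le1/(hr)$ vertices, with degree at most $\Delta$ and couplings in $[0,b]$, and a vertex $o$, such that*
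$$\sup_\eta\operatorname{Var}_\eta(M_+)\le h^{-2},\qquad\mathbb E_{(h/8)\mathbf 1}M_o\ge cr .$$

In every law below, $Y$ is $g(AM_o)$ plus an independent random sign. If $g$ takes values in $(0,1)$, a Bernoulli outcome with this mean works equally well. Thus $\theta_{00}=g(0)$, and $g(M_o)=\bar g+c_gM_o$ for constants $\bar g$ and $c_g>0$.

**Step 1: the parametric term.** Let the nonconstant covariates be independent and uniform, and let $A$ be an independent fair coin. Set all mediator parameters to zero, except that the control intercept of one mediator $M_o$ is either $0$ or $n^{-1/2}$. Both laws lie in $\mathcal P$. Their $n$-sample Kullback–Leibler divergence is at most $1/2$, and each target differs by $c_g\tanh(n^{-1/2})$. Le Cam's two-point bound gives $cn^{-1/2}$.

**Step 2: hidden confounders.** For a small constant $c_2\le1/4$, put
$$\kappa=c_2\sqrt{\log p/n},\qquad h=s\kappa^2/2,\qquad r=r_b(h).$$
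The assumptions give $s\kappa\le1$, $\kappa\le1/(4\log n)$ and $r\asymp r_b(sL/n)$. By Step 1 we may assume $r\ge n^{-1/2}$. Take the network of Lemma 4. For large $n$, it satisfies $Qs\le2/(\kappa^2r)\le n^{3/2}$. Use it for the first $Q$ mediators in both arms, and let the other mediators be independent random signs.

Define two densities by
$$\nu(z)=2\cos^2(\pi z)\mathbf 1\{|z|\le\tfrac12\},\qquad\nu_0(z)=(1-\kappa^2)\nu(z)+\tfrac12\kappa^2\mathbf 1\{|z|\le1\}.$$
Draw independently a fair coin $A$, a variable $U_0$ with density $e^{-|u|}/2$, and $\xi_{jl}\sim\nu$ for $j\le Q$ and $l\le s$. Let $[\cdot]$ denote clipping to $[-1/(2\kappa),1/(2\kappa)]$. Under hypothesis $\alpha\in\{0,1\}$, set
$$U=[U_0+\alpha A],\qquad Z_{jl}=\xi_{jl}+\kappa U\in[-1,1].$$

Among the nonconstant covariates, reserve $Qs$ disjoint blocks of size $H=\lfloor(p-1)/(Qs)\rfloor$. Place $Z_{jl}$ at one position in block $(j,l)$. Draw all other nonconstant covariates independently from $\nu_0$. The positions are common to all subjects, and we give them independent uniform priors. Mediator $j\le Q$ has field
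$$\eta_j=\frac\kappa2\sum_lZ_{jl}-\alpha hA=\frac\kappa2\sum_l\xi_{jl}+h(U-\alpha A).\tag{11}$$
Under $\alpha=1$, a treatment effect and confounding cancel in (11), except when clipping occurs.

**Step 3: the laws lie in $\mathcal P$.** Each row of $B_a$ has the required sparsity and has $\ell_1$ norm at most $s\kappa/2+h\le1$. The odds of treatment given $U_0+\alpha A$ lie in $[1/e,e]$. The same holds given $X$, which is generated from $U_0+\alpha A$ and independent noise.

For mediator overlap, fix $x$ and let $\mathcal K$ be the cumulant generating function of $M_+=\sum_{j\le Q}M_j$ under $p_{\vartheta_1}(\cdot\mid x)$. Lemma 4 gives $\mathcal K''\le h^{-2}$, so
$$\sum_mp_{\vartheta_0}^2/p_{\vartheta_1}=\exp\{\mathcal K(2\alpha h)-2\mathcal K(\alpha h)\}\le e .$$

It remains to check Assumption 1(3). Given $(U,A)$, the nonconstant covariates are independent, with variances at least $c$ and means $0$ or $\kappa U$. Also,
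$$\min_t\mathbb E[(v_1+tU)^2\mid A]=v_1^2\,\frac{\operatorname{Var}(U\mid A)}{\mathbb E[U^2\mid A]}\ge cv_1^2.$$
Hence $\|v_X^\top X\|\ge c\|v_X\|_2$, where $\|\cdot\|$ is the $L^2$ norm within an arm. Each mediator has conditional variance at least $c$ given the rest of $W$. So every mediator coordinate of $v=(v_X,v_M)$ is at most $C\|v^\top W\|$ in absolute value. Since $k$ is fixed, $\|v_M\|_1\le C\|v^\top W\|$. Finally, $\|v_X^\top X\|\le\|v^\top W\|+\|v_M\|_1$. These inequalities give the required bound, with a constant that does not depend on $C_0$.

**Step 4: separation.** Let $F(u)$ be the average over $\xi$ of $\mathbb E_\eta M_o$, with $\eta_j=\frac\kappa2\sum_l\xi_{jl}+hu$. The function $F$ is odd by symmetry and nondecreasing by (10).

As a function of $y=e^{-2\eta_j}$ alone,
$$\mathbb E_\eta M_o=m_-+\frac{m_+-m_-}{1+ty},$$
where $t>0$ and $m_\pm=\mathbb E_\eta[M_o\mid M_j=\pm1]$ do not depend on $y$. By (10), $m_+\ge m_-$. So this function is convex and nonincreasing.

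At $u=1/4$, Hoeffding's lemma gives $\mathbb Ee^{-2\eta_j}\le e^{-h/2+s\kappa^2/8}=e^{-h/4}$. The fields are independent, so Jensen's inequality can be applied one coordinate at a time. It yields
$$F(1/4)\ge\mathbb E_{(h/8)\mathbf 1}M_o\ge cr .$$

For every choice of positions,
$$\theta_{10}=\bar g+c_g\mathbb EF(U),\qquad\theta_{\rm NIE}=c_g\mathbb E[F(U-\alpha)-F(U)].$$
Both expectations vanish under $\alpha=0$. Under $\alpha=1$,
$$\mathbb EF(U)=\tfrac12\mathbb E\{F([U_0+1])-F([U_0])\}\ge\mathbb P(-\tfrac34\le U_0\le-\tfrac14)\,F(\tfrac14),$$
$$\mathbb E[F(U)-F(U-1)]\ge2\,\mathbb P(\tfrac14\le U\le\tfrac34)\,F(\tfrac14).$$
Each of the three targets therefore differs by at least $cr$ between the hypotheses.

**Step 5: indistinguishability.** Fix $\alpha$ and consider the $n$-sample law averaged over positions. Replace the observed blocks, one at a time, by fresh draws from $\nu_0$. The mediators are still generated from the latent $Z$.

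To bound the cost of one replacement, condition on $(U_i,A_i,M_i,Y_i)$ and on the variables $Z$ of all other blocks, for every subject $i$. The hidden entries of the current block are then independent, with densities
$$\pi_i(z)=\nu(z-\kappa U_i)\,e_i(z).$$
The log-likelihood of $M_i$ has derivative at most $\kappa$ in absolute value as a function of $z$. The support has length one, so $|\log e_i|\le\kappa$ there. Since $\sqrt\nu$ is bounded and Lipschitz on $\mathbb R$,
$$|\pi_i-\nu_0|\le C\kappa(1+|U_i|)\sqrt\nu+C\kappa^2(1+U_i^2).$$
On $[-1,1]$ we have $\nu_0\ge\max\{\nu,\kappa^2\}/2$. Thus $\chi^2(\pi_i\|\nu_0)\le C\kappa^2(1+U_i^4)$.

The conditional likelihood ratio of the block against pure noise is an average of $H$ independent terms. Each has mean one and second moment $\prod_i\{1+\chi^2(\pi_i\|\nu_0)\}$. Subjects are independent and $\mathbb EU^4\le C$. So one replacement costs at most $(e^{Cn\kappa^2}/H)^{1/2}$ in total variation. All replacements together cost at most
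$$C\big\{(Qs)^3p^{Cc_2^2-1}\big\}^{1/2}\le C\big\{n^{9/2}p^{-19/20}\big\}^{1/2}\le Cn^{-1/8},$$
provided $c_2$ is small enough.

After all replacements, $X$ is independent of $(A,M,Y)$ and has the same law under both hypotheses. By (11), the two laws of $(A,M,Y)$ can be coupled to agree unless $|U_0|>1/(2\kappa)-1$. This happens for some subject with probability at most $ne^{1-1/(2\kappa)}\le e/n$.

The two mixtures are therefore at total variation distance $o(1)$. Le Cam's bound and Step 4 give risk at least $cr$. ∎

### B.4 Proof of Theorem 2

Here $r_b(h)\le h/\delta$ and $ks\lambda\to0$. Hence $\Gamma\le Ck$ and $\Gamma r_b(\epsilon)\to0$. By (9),
$$D_1+D_2+D_3=O_p(k^2sL/n)=o_p(n^{-1/2}).$$

The first coordinate of $\dot f$ lies in $[c,C]$. So (8) gives $\mathbb P_3\hat\omega\ge c$, and therefore $\sigma_n^2\ge c$, with probability tending to one. Each summand of $\sqrt NV_n$ is bounded by $C/(\lambda\sqrt N)=O(L^{-1/2})$. The Berry–Esseen theorem, applied given $\mathcal F$, shows that $\sqrt NV_n/\sigma_n$ is asymptotically standard normal.

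For the standard error, we have $\|\hat\mu-\mu\|_\infty+\|\hat f-f_1\|_\infty=o_p(1)$, and the weights have bounded mean squares. So replacing the residuals $\hat f-\hat\mu$ and $Y-\hat f$ by $\hat f-\mu$ and $Y-f_1$ changes $N\widehat{\rm se}^{\,2}$ by $o_p(1)$. The resulting quantity has conditional mean $\sigma_n^2+O(1/N)$. Its conditional variance is at most $C(1+\mathbb P_3\hat\omega^4)/N=O(1/L)$. Thus $N\widehat{\rm se}^{\,2}-\sigma_n^2=o_p(1)$.

For a natural effect, condition on the $\sigma$-fields of both halves and apply the same argument to the combined sum. All bounds are uniform over $\mathcal P$. ∎

### B.5 Proof of Theorem 3

Constants may now depend on $b$, $s$ and $k$. In Step 1, search over supports and over a grid of mesh $1/n$. Rounding the true coefficients toward zero changes their scores by $O(1/n)$, so Lemma 2 still holds.

Let $\iota$ index the free entries of $(B,J)$, including the zero ones. Let $G_\iota(x)$ be the derivative of $\mu_{\hat f,\vartheta}(x)$ with respect to entry $\iota$, at $\hat\vartheta$. Replace the objective in Step 2 by
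$$\max_\iota\frac{|\mathbb P_2[(1-\tau)G_\iota]|}{\max_{i\in\mathcal D_2}|G_\iota(X_i)|},\qquad 0/0=0 .$$
Steps 2 and 3 are now convex programs of polynomial size. It suffices to solve them to accuracy $\lambda$. By Hoeffding's inequality given the covariates, the new objective is at most $C\lambda$ at $\tau^*$ with probability $1-O(1/n)$.

Let $\vartheta(t)=\hat\vartheta+t(\vartheta_0-\hat\vartheta)$. We show that, on the event of Lemma 2,
$$\sum_\iota\|G_\iota\|_\infty|(\vartheta_0-\hat\vartheta)_\iota|\le C\epsilon,\qquad\sup_{0\le t\le1}\|\partial_t^2\mu_{\hat f,\vartheta(t)}\|_\infty\le C\epsilon^2 .\tag{12}$$
Taylor's theorem then gives $|D_1|\le C(\lambda\epsilon+\epsilon^2)=O(L/n)$, and the rest of Appendix B.4 is unchanged.

By the chain rule in Appendix A.3, $\mu_{\hat f,\vartheta}$ is a function of boundedly many log-odds, with bounded first and second derivatives. It therefore suffices to prove the corresponding bounds for each $R_v^\Lambda$.

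*First derivatives.* Let $\pi_{vj}$ be the sum of $\zeta^{\text{length}}$ over self-avoiding paths from $v$ to $j$ in the graph of $\hat J$. Then $\sum_j\pi_{vj}\le1+\Delta\zeta/\delta$. An entry appears directly in equation (5) for a vertex $j$ only if it lies in row $j$, and its direct derivative is at most one in absolute value. Unrolling (5) gives
$$|\partial_\iota R_v^\Lambda|\le\sum_{j:\ \iota\text{ in row }j}\pi_{vj}.$$
This proves the first bound in (12).

*Second derivatives.* Along the segment, edges of $\hat J$ have couplings in $[-b,b]$. The other couplings at a vertex have total absolute value at most $\epsilon$. Fix $t$ and $w$. Let $\rho$ be the maximum of $|\partial_tR_v^\Lambda|$ over all $(\Lambda,v)$. Let $\rho'$ be the maximum over those pairs for which $v$ has a $\hat J$-neighbor outside $V$, or zero if there are none. Differentiating (5) gives
$$\rho'\le\epsilon+(\Delta-1)\zeta\rho'+\epsilon\rho,\qquad\rho\le\epsilon+\Delta\zeta\rho'+\epsilon\rho .$$
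Since $\delta>0$ and $\epsilon\to0$, it follows that $\rho\le C\epsilon$. The second partial derivatives of $(J,y)\mapsto\psi_J(y)$ are bounded, and (5) has at most $2\Delta$ nonzero terms in its sum. So the second derivatives in $t$ satisfy the same two inequalities, with the leading $\epsilon$ replaced by $C\epsilon^2$. This completes (12).

*Evaluation.* Each $G_\iota$ is a covariance of $\hat f$ with some $x_lM_j$ or $M_jM_l$. Thus every required quantity is determined by marginals of at most $k+2$ mediators under $\hat\vartheta$. As in Weitz (2006), truncating (5) at depth $t$ uses $O(\Delta^t)$ terms and has error $O((1-\delta)^t)$. Depth $O(\log(nd))$ gives accuracy $(nd)^{-3}$ at polynomial cost. The approximations are functions of $x$ and $\mathcal D_1$, so the Hoeffding bound applies to them as well. They add $O(1/n)$ to the remainder. ∎

## C Proof of Lemma 4

We use a first-moment argument for the configuration model. Chen et al. (2025) construct graphs with comparable fluctuations at $b=b_c$. The argument below is uniform in $b$ and $h$.

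**Step 1: a weighted ensemble.** Let $Q$ be the largest even integer not exceeding $1/(hr)$. Since $r\le C$, we have $Q\ge1/(2hr)\ge c/h$ for small $h$. Give each of $Q$ vertices $\Delta$ half-edges. Choose a perfect matching of the half-edges and a spin vector $m$ jointly, with probability proportional to
$$\prod_{\text{edges }uv}(1+\zeta m_um_v).$$
Given the matching, $m$ has the zero-field Ising law with coupling $b$ on the resulting multigraph.

Let $G_0,G_1$ be independent standard normal variables. By Isserlis' formula, the sum of these weights over all matchings is $\mathbb E\prod_v(G_0+\sqrt\zeta\,m_vG_1)^\Delta$. Let $F_0$ and $F_1$ be the even and odd parts of $t\mapsto(\cos t+\sqrt\zeta\sin t)^\Delta$. Pass to polar coordinates and sum over $m$. In the ensemble, this gives
$$\mathbb E[M_1M_2]=\frac{\int_0^{\pi/2}F_1^2F_0^{Q-2}\,dt}{\int_0^{\pi/2}F_0^Q\,dt}.\tag{13}$$

**Step 2: a correlation bound.** Both functions are nonnegative on $[0,\pi/2]$, and $F_0(\pi/2)\le\zeta^{\Delta/2}<1$. So there is a constant $t_1<\pi/2$ such that $F_0\le1-c$ on $[t_1,\pi/2]$. On $[0,t_1]$ we have $F_1(t)/F_0(t)\ge ct$.

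Near zero, $F_0(t)=1-\Delta\delta t^2/2+O(t^4)$ and $(\log F_0)'(t)=-\Delta\delta t+O(t^3)$. Choose a small constant $c_3\le1/2$ with $2c_3r\le t_1$. By the left side of (3), for $0\le t\le2c_3r$,
$$(\log F_0)'(t)\ge-\Delta t(\delta+cr^2)\ge-\Delta th/r\ge-\Delta h .$$
Since $Qhr\le1$, we get $F_0(t')^Q\ge e^{-\Delta}F_0(t)^Q$ whenever $0\le t\le t'\le2c_3r$. Hence
$$\int_{c_3r}^{2c_3r}F_0^Q\ge e^{-\Delta}\max\Big\{c_3r,\ \int_0^{c_3r}F_0^Q\Big\}.$$
The integral over $[t_1,\pi/2]$ is at most $2(1-c)^Q$, which is at most $h\le r$ for small $h$. So $[c_3r,t_1]$ carries a constant fraction of the denominator in (13). It follows that $\mathbb E[M_1M_2]\ge cr^2$, and therefore
$$\mathbb EM_+^2\ge cQ^2r^2\ge ch^{-2}.$$

**Step 3: a simple graph.** Condition on $m$ and on at most one matched pair. Exchanging two possible partners of a half-edge changes the weight of a matching by a factor of at most $e^{4b}$. So any further specified pair is matched with probability at most $C/Q$. The expected number of pairs of parallel edges, given $m$, is therefore at most a constant $C_3$.

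By Markov's inequality, for each $m$ there are at most $2C_3$ such pairs with conditional probability at least $1/2$. This event thus carries at least half of $\mathbb EM_+^2$. Some multigraph with at most $2C_3$ parallel pairs consequently has $\mathbb E_0M_+^2\ge ch^{-2}$.

Delete its loops, which do not affect the spin law. Delete its surplus parallel edges, which changes each probability by a bounded factor. The result is a simple graph of degree at most $\Delta$ with $v_0:=\mathbb E_0M_+^2\ge ch^{-2}$.

**Step 4: the two bounds.** At zero coupling, $v_0=Q\le h^{-2}$. By continuity we can lower the common coupling, if necessary, so that $ch^{-2}\le v_0\le h^{-2}$. Now (10) gives $\operatorname{Var}_\eta(M_+)\le v_0$ for every $\eta$, which is the first claim. It also implies $\mathbb E_0e^{tM_+}\le e^{t^2v_0/2}$. Therefore
$$\mathbb E_{(h/8)\mathbf 1}M_+=\frac{\mathbb E_0[M_+\sinh(hM_+/8)]}{\mathbb E_0\cosh(hM_+/8)}\ge\frac{hv_0}{8}\,e^{-1/128}\ge\frac ch .$$
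Some vertex $o$ has mean at least $c/(hQ)\ge cr$. ∎
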